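\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\dd}{{\rm d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hull}[1]{\langle #1\rangle}

\title{Adapted Sequential Diffusion without Error Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

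\begin{document}
\maketitle

\begin{abstract}
Sequential diffusion models generate a time series one frame at a time, with conditional samplers that are trained on real histories and run on synthetic ones. Their general guarantees add one training error per frame and say nothing about the late part of a long path. This loss is real: a rollout can leave the data distribution permanently, even if the data forget their past in three steps.

We prove that the accumulation can be removed at sampling time if the networks are also trained on the time-reversed data. We construct an adapted sampler for which every window of $w$ frames, wherever it lies, has total variation error $\cO(\sqrt{w\delta}\log(2w))$. Here $\delta$ is the one-step Kullback--Leibler error of only those networks whose inputs lie in a surrounding window of length less than $4w$. The bound is optimal up to the logarithm and holds at all scales simultaneously. It needs no stationarity, Markov property or dependence decay of the data, and no stability of the networks. The expected number of network calls per frame is nearly linear in the maximal context length and independent of the horizon. The reversed networks cannot be dispensed with: from forward networks alone, such a guarantee requires exponentially many calls in the dimension of a frame.
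\end{abstract}

\section{Introduction}

Synthetic time series are used to measure risk and to train decision rules. Both tasks call for long paths that are produced in their natural order and remain realistic to the end. Autoregressive diffusion models respect the order by running one conditional diffusion per frame \cite{rasul}. Cao, Chen, Han and Xu \cite{cao} gave this construction a statistical theory under the name \textsc{AD-Seq}. They aim at long horizons, and they truncate the history so that each conditional law can be learned from a window of moderate length.

Truncation controls the error of one step, but it does not stop the errors from adding up. The bound of \cite[Corollary 4.15]{cao} is a sum over all $H$ time steps. Some growth is unavoidable for the law of the entire path. The serious problem is that even a \emph{single} late frame inherits the whole sum. The networks are accurate only on average over real histories. One rare mistake can therefore lead to histories on which nothing is known about them, and the rollout need never return. This is called exposure bias, or drift. Decay of dependence in the data does not prevent it, because the model need not share that decay. We are led to the following question.

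\begin{center}
\emph{Can an adapted generator be as accurate at every time as it is at the start,\\ using only networks trained on real histories?}
\end{center}

The answer is yes, up to a logarithmic factor and a bounded enlargement of the window. The additional ingredient is a second family of networks, trained with the same loss on the same paths read backwards. The two families give several expressions for the likelihood of a window. Our sampler realizes the minimum of these expressions exactly, and supplies the missing mass by occasionally shortening its context.

\paragraph{Our work and contributions.} We obtain three results.

{\bf (i) An adapted sampler with an exact invariant.}
For arbitrary and mutually inconsistent one-step models, Algorithm~\ref{alg} produces one process whose law on every window dominates an explicit function of the models near that window (Theorem~\ref{thm:inv}). With maximal window length $W$, it makes $\cO(W\log^2W)$ calls per frame in expectation. Nothing is retrained, and the true law is never queried.

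{\bf (ii) Errors stay local.}
Let $\mu^J$ and $\nu^J$ be the true and the generated law on a window $J$ of length $w\le W/2$. Theorem~\ref{thm:main} shows that
\begin{equation}\label{eq:intro}
\TV(\mu^J,\nu^J)\le 5\log_2(8w)\sqrt{w\delta},
\end{equation}
where $\delta$ is the largest one-step error inside a window of length less than $4w$ containing $J$. Errors made earlier, and errors of models with longer contexts, do not enter, however large they are. For diffusion samplers, $\delta$ is bounded by the score estimation error plus discretization and initialization terms, assuming only second moments. It follows that the error in the average reward of every finite-memory policy is bounded independently of the horizon. With suitable one-step estimators, one generator attains the minimax rate at every window length.

{\bf (iii) Forward models do not suffice.}
Theorem~\ref{thm:lower} exhibits stationary $2$-dependent Markov chains, with forward models of total variation error $\varepsilon$, on which every efficient forward-only sampler fails. If its error on windows of some length $2\le w\lesssim1/\varepsilon$ is $\cO(w\varepsilon)$, then its error on a single frame is $\Omega(1)$. On the same chains, our sampler has error zero on every single frame.

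\paragraph{Related literature.}
Besides \cite{cao}, the closest analysis is that of Wang et al.\ \cite[Theorem 4.4]{wang}, whose bound for the $K$th clip of an autoregressive video diffusion grows linearly in $K$. Compounding errors are classical in imitation learning, where they are removed by querying an expert on generated histories \cite{ross}. Perturbation bounds for Markov chains are uniform in time, but they combine ergodicity with error bounds at every state \cite{rudolf}. Foster, Block and Misra \cite{foster} show that realizable maximum likelihood on full-length paths makes the \emph{sum} of the one-step errors small. The amplification of misspecification in the law of the full path is studied in \cite{rohatgi,jiang}. We take the one-step errors as given, and their sum may be infinite.

Practical remedies for drift modify the training \cite{df,sf,bagger}. Among them, BAgger \cite{bagger} also reverses time, by training on reversed rollouts. To our knowledge, no earlier method has a guarantee of the form \eqref{eq:intro} for general data.

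Several of our tools have well-known ancestors. Taking the minimum of a forward and a backward flow is the idea of Metropolis and Hastings \cite{hastings}. Drawing from a residual by rejection, at constant expected cost, is the standard construction of a maximal coupling \cite{thorisson}. Regeneration is used to enforce an invariant law in \cite{restore}. Backing off to a shorter context so as to respect a marginal is due to Kneser and Ney \cite{kn}, who work with explicit tables. Likelihoods of entire denoising trajectories go back to \cite{sohl}. What is new is one sampler, driven by black-box models, that meets the constraints of all overlapping windows at all scales.

\paragraph{Notations.}
A \emph{window} is a finite interval of positive integers. We write $[k:h]=\{k,\dots,h\}$, and a round bracket omits an endpoint. The restriction of $\bx$ to $J$ is $\bx^J$. We identify laws with their densities and put $u_+=\max\{u,0\}$. A random element $Z$ has \emph{subdensity} $f$ on an event $E$ if $\P(E,\,Z\in\dd z)=f(z)\dd z$.

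\section{Problem Setup}\label{sec:setup}

Let $\bX=(X^h)_{h\ge1}$ be a time series whose frames lie in a standard Borel space with a $\sigma$-finite reference measure. We assume only that each $\bX^J$ has a density $\mu^J$. For diffusion models, early stopping provides these densities; see Section~\ref{sec:diffusion}. A finite series is covered by appending independent frames of known law.

\paragraph{Forward and reversed kernels.}
Fix $W\ge2$. For each window $[k:h]$ of length at most $W$, we are given a \emph{forward kernel} and, if $k<h$, a \emph{reversed kernel}:
\[
q^{[k:h]}\big(x^h\mid\bx^{[k:h)}\big),\qquad r^{[k:h]}\big(x^k\mid\bx^{(k:h]}\big).
\]
These are arbitrary measurable, finite-valued probability densities in their first argument. The forward kernels are what the truncated score-matching loss of \cite{cao} learns as the start $k$ varies. The reversed kernels come from the same loss applied to reversed paths. Thus ``reversed'' always refers to calendar time, not diffusion time. A \emph{call} draws one sample from a kernel or evaluates its density at one point.

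For a kernel $f$, let $\rho_f$ be the ratio of $f$ to the true conditional density of the same frame given the same context, both evaluated at the real path $\bX$. Then $\E\rho_f\le1$. The \emph{KL error} and the \emph{TV error} of $f$ are
\[
\delta_f=\E[-\log\rho_f],\qquad \varepsilon_f=\E[(1-\rho_f)_+].
\]
They are the usual divergences from the true conditional law to $f$, averaged over real contexts.

\paragraph{Two baselines.}
Suppose that all TV errors are at most $\varepsilon$. For the plain rollout, the chain rule bounds the error of a window ending at time $h$ by $h\varepsilon$. The example in Section~\ref{sec:lower} shows that this order is attained. Restarting every $L\le W$ steps, with a random phase, gives error $\cO(L\varepsilon+w/L)$ on windows of length $w$. This is at best of order $\sqrt{w\varepsilon}$, and it destroys all dependence beyond lag $L$. Our goal is the accuracy $w\varepsilon$ of a rollout started at the left end of the window, for all windows at once.

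\section{Algorithm Design and Adaptiveness Property}\label{sec:alg}

The idea is visible for two frames. Write $q^{h}=q^{[h:h]}$ and consider
\[
g(x,y)=\min\big\{q^{h-1}(x)\,q^{[h-1:h]}(y\mid x),\;\; q^{h}(y)\,r^{[h-1:h]}(x\mid y)\big\}.
\]
Both entries estimate $\mu^{[h-1:h]}$, so $g$ has mass close to one. Its marginals lie below $q^{h-1}$ and $q^h$. If the current frame has law $q^{h-1}$, we can realize $g$ by thinning a forward proposal. After a rejection, we draw from the part of $q^h$ that $g$ has not used. The next frame then has law exactly $q^h$, so no error is passed on. We now arrange this for all windows together.

\paragraph{Ladders.}
We use a family of windows $\cI=\cI_0\cup\dots\cup\cI_m$, called a \emph{ladder}, in which $\cI_0$ consists of all singletons. There are two choices for the levels $1\le j\le m$.
\begin{itemize}
\item The \emph{dyadic ladder} has $\cI_j=\{(i2^{j-1}:(i+2)2^{j-1}]:i\ge0\}$ and $W=2^m$.
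\item The \emph{full ladder} has all windows of length $j+1$ in $\cI_j$, and $W=m+1$.
\end{itemize}
The \emph{children} of $I\in\cI_j$ are the members of $\cI_{j-1}$ contained in $I$. A singleton has the empty set as its only child. If $I'$ is a child of $I\in\cI_j$, we call $I'\to I$ an \emph{edge of level $j$}. For $I'=[k':h']$ and $I=[k:h]$, the edge carries the density
\begin{equation}\label{eq:edge}
\pi_{I'\to I}\big(\bx^{I\setminus I'}\mid\bx^{I'}\big)=\prod_{b=h'+1}^{h}q^{[k':b]}\;\prod_{a=k}^{k'-1}r^{[a:h]} .
\end{equation}
It extends $\bx^{I'}$ first to the right and then to the left. We put $\pi_{\varnothing\to\{h\}}=q^h$.

\begin{lemma}\label{lem:ladder}
Both ladders have the following properties.
\begin{enumerate}
\item[(a)] A nonempty intersection of members is a member. Hence a window $J$ contained in some member has a smallest such member, its \emph{hull} $\hull J$.
\item[(b)] Nested members are joined by a chain of edges. Every member of positive level has a child with the same left endpoint.
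\item[(c)] In the dyadic ladder, $|\hull J|<4|J|$ whenever $|J|\le W/2$. The edges of any one level inside a member $I$ have at most $3|I|$ kernel factors in total.
\item[(d)] In the full ladder, the edges of all levels inside a member $I$ have $|I|^2$ kernel factors in total.
\end{enumerate}
\end{lemma}

The elementary proof is in Appendix~\ref{app}.

\paragraph{Lower envelopes.}
Set $g^\varnothing=1$, and define recursively for $I\in\cI$
\begin{equation}\label{eq:g}
g^I(\bx^I)=\min_{I'\text{ child of }I}\;g^{I'}(\bx^{I'})\,\pi_{I'\to I}\big(\bx^{I\setminus I'}\mid\bx^{I'}\big).
\end{equation}
For any other window $J$ that has a hull, let $g^J$ be the marginal of $g^{\hull J}$ on $J$. These marginals appear in the analysis, but the algorithm never evaluates them. It uses two subroutines.

\emph{Growth.} For members $I'\subset I$, fix a chain of edges from $I'$ to $I$, and let $\pi$ be the product of their densities. By \eqref{eq:g}, $g^I\le g^{I'}\pi$. To \emph{grow} a configuration $\bx^{I'}$ with $g^{I'}(\bx^{I'})>0$ to $I$, draw $\bx^{I\setminus I'}$ from $\pi$ and declare success with probability $g^I/(g^{I'}\pi)$. On the event of success, the new frames have subdensity
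\begin{equation}\label{eq:grow}
g^I(\bx^I)\big/g^{I'}(\bx^{I'}).
\end{equation}
If $I'=I$, growth does nothing and succeeds.

\emph{Completion.} Let $J$ have the same left endpoint $a$ as $I=\hull J$, and put $p^I=\prod_{b\in I}q^{[a:b]}$, with $p^J$ defined likewise. Following the children with left endpoint $a$ in \eqref{eq:g} gives $g^I\le p^I$. To \emph{complete} $\bx^J$ with $g^J(\bx^J)>0$, extend it to $I$ with the kernels $q^{[a:b]}$, accept with probability $g^I/p^I$, and repeat until acceptance. The accepted extension has density $g^I(\bx^I)/g^J(\bx^J)$. The mean number of proposals is $p^J(\bx^J)/g^J(\bx^J)$.

\paragraph{The sampler.}
Let $\cA_h$ be the set of left endpoints of members that contain $h$. These are the admissible starts of a context at time $h$. For $a\in\cA_h$, the hull of $[a:h]$ has left endpoint $a$. Also,
\[
h\in\cA_h,\qquad \cA_h\setminus\{h\}\subset\cA_{h-1}.
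\]
Write $a^-$ and $a^+$ for the predecessor and successor of $a$ in $\cA_h$. Along with its output $Y^h$, the sampler records a start $A_h\in\cA_h$. We set $A_0=1$.

\begin{algorithm}[ht]
\caption{Back-off sampler: step $h$}\label{alg}
Let $a$ be the smallest element of $\cA_h$ with $a\ge A_{h-1}$. Repeat the following \emph{trial at $a$}, with fresh randomness, until a frame is output.
\begin{enumerate}
\item {\bf Propose.} If $a=h$, draw $y\sim q^h$ and go to 3. Otherwise, complete $\bY^{[a:h)}$ to $\hull{[a:h)}$ and grow the result to $\hull{[a:h]}$. Let $y$ be its frame at time $h$.
\item {\bf Back off.} If this growth failed, replace $a$ by $a^+$ and begin a new trial.
\item {\bf Veto.} If $a^-$ exists, grow the configuration on $\hull{[a:h]}$ to $\hull{[a^-:h]}$. The frames before time $a$ are drawn afresh here. If this growth \emph{succeeds}, begin a new trial at the same $a$.
\item {\bf Output.} Set $Y^h=y$ and $A_h=a$. Discard all other frames drawn during this step.
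\end{enumerate}
\end{algorithm}

The veto removes exactly the mass that longer contexts have already supplied. With exact kernels we have $g^I=\mu^I$, no growth in step 1 fails, and the output is the ordinary rollout with a truncated history. For general kernels, the following identity is the core of the paper.

\begin{theorem}[Exact invariant]\label{thm:inv}
For arbitrary kernels, every step of Algorithm~\ref{alg} terminates almost surely, and
\begin{equation}\label{eq:inv}
\P\big(A_h\le a,\ \bY^{[a:h]}\in\dd\bx\big)=g^{[a:h]}(\bx)\,\dd\bx\qquad\text{for all }h\ge1,\ a\in\cA_h.
\end{equation}
In particular, the law $\nu^I$ of $\bY^I$ satisfies $\nu^I\ge g^I$ for every $I\in\cI$. The expected number of calls in each step is $\cO(W\log^2W)$ for the dyadic ladder and $\cO(W^3)$ for the full ladder.
\end{theorem}

Neither the identity nor the cost involves the data law. The loops can be long, but a loop that is hard to leave is correspondingly unlikely to be entered.

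\begin{proof}
We use induction on $h$ and, for fixed $h$, on $a\in\cA_h$ in increasing order. We also prove that there are almost surely finitely many trials at $a$. Until termination is established, $\{A_h\le a\}$ means that step $h$ outputs at a start no larger than $a$.

Let $\bx$ denote a configuration on $[a:h)$, and put
\[
G(\bx)=g^{[a:h)}(\bx),\qquad S(\bx,y)=g^{[a:h]}(\bx,y),\qquad V(\bx,y)=\int g^{[a^-:h]}(\bz,\bx,y)\,\dd\bz.
\]
Here $G=1$ if $a=h$, and $V=0$ if $a^-$ does not exist. Let $\bar S(\bx)$ and $\bar V(\bx)$ be the integrals over $y$. Since \eqref{eq:grow} is a subdensity, we have $V\le S$ and $\bar S\le G$.

\emph{One trial.} Suppose $\bY^{[a:h)}=\bx$ and $G(\bx)>0$. Multiply the density of the completion by \eqref{eq:grow}. On the event that the trial reaches step 3, the frames drawn so far have subdensity $g^{\hull{[a:h]}}/G$. On the event that it is then vetoed, all frames drawn have subdensity $g^{\hull{[a^-:h]}}/G$. Integrating out every drawn frame except $y$, we find that the trial
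\[
\text{backs off with probability }1-\frac{\bar S}{G},\quad
\text{is vetoed with probability }\frac{\bar V}{G},\quad
\text{outputs $y$ with subdensity }\frac{S-V}{G}.
\]
These quantities depend on the past only through $\bx$.

\emph{Reaching $a$.} Step $h$ runs a trial at $a$ exactly on the event $\{A_{h-1}\le a\}\setminus\{A_h\le a^-\}$, up to a null set. The second event is contained in the first, and it is empty if $a^-$ does not exist. By the induction on $h$, the vector $\bY^{[a:h)}$ has subdensity $G$ on the first event; this is trivial if $a=h$. By the induction on $a$, it has subdensity $\bar V$ on the second. So it has subdensity $G-\bar V$ on the event that $a$ is reached.

\emph{Leaving $a$.} On that event, $G>\bar V$ almost surely. The number of trials at $a$ is then geometric with mean $G/(G-\bar V)$, and the last of them outputs $y$ with subdensity $(S-V)/(G-\bar V)$. Hence $\bY^{[a:h]}$ has subdensity
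\[
(S-V)\mathbf 1\{G>\bar V\}=S-V\quad\text{a.e.}
\]
on $\{A_h=a\}$. The equality holds because $G=\bar V$ forces $\bar S=\bar V$. Adding the subdensity $V$ on $\{A_h\le a^-\}$ gives $S$, which is \eqref{eq:inv}. There is no back-off at $a=h$, so the step terminates. Taking $[a:h]=I$ in \eqref{eq:inv} gives $\nu^I\ge g^I$.

\emph{Cost.} The expected number of trials at $a$ is
\[
\int_{G>\bar V}(G-\bar V)\frac{G}{G-\bar V}\,\dd\bx\le\int G\,\dd\bx\le1.
\]
For $a<h$, each trial makes $p^{[a:h)}/G$ completion proposals on average. By Wald's identity, their expected total at $a$ is at most $\int p^{[a:h)}=1$. A proposal or a growth requires $\cO(W)$ calls and at most two evaluations of \eqref{eq:g}. By Lemma~\ref{lem:ladder}, evaluating \eqref{eq:g} level by level takes $\cO(W\log W)$ calls for the dyadic ladder and $\cO(W^2)$ for the full one. Finally, $|\cA_h|\le2m+1$ for the dyadic ladder and $|\cA_h|\le W$ for the full one.
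\end{proof}

\paragraph{Adaptiveness property.}
Let $\cG_h$ be generated by all the randomness used in steps $1,\dots,h$, with the trained kernels held fixed. The output $Y^h$ is $\cG_h$-measurable and is never revised, so the sampler is adapted in the sense of \cite[Proposition 3.2]{cao}. One may still ask whether the auxiliary draws reveal the next frame. To answer this, define the \emph{deficit} of a member $I$ by
\[
\cD(I)=\int(\mu^I-g^I)_+,\qquad\text{and put}\quad \cD_*=\sup_{I\in\cI}\cD(I).
\]

\begin{proposition}[Accuracy on generated histories]\label{prop:adapt}
Let $a=\min\cA_h$, and let $\mu(\cdot\mid\bx)$ be any version of the conditional density of $X^h$ given $\bX^{[a:h)}=\bx$. Then
\[
\E\Big[\TV\Big({\rm Law}(Y^h\mid\cG_{h-1}),\ \mu\big(\cdot\mid\bY^{[a:h)}\big)\Big)\Big]\le2\cD\big(\hull{[a:h]}\big).
\]
\end{proposition}

For both ladders, $h-a\ge\min\{h-1,W/2\}$. The expectation is over \emph{generated} histories, whereas Section~\ref{sec:theory} bounds the deficit by errors on real ones.

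\begin{proof}
Use $G$ and $S$ from the preceding proof. On $\{A_{h-1}\le a\}$, the first trial is at $a$ and cannot be vetoed. The conditional law of $Y^h$ therefore dominates $S/G$. By \eqref{eq:inv}, the expectation is at most
\[
1-\iint\min\{S(\bx,y),\,G(\bx)\mu(y\mid\bx)\}\,\dd y\,\dd\bx
\le\int\big(\mu^{[a:h]}-S\big)_++\int\big(\mu^{[a:h)}-G\big)_+ .
\]
Marginalization does not increase the integral of a positive part, and $G\ge\bar S$. Each term is thus at most $\cD(\hull{[a:h]})$.
\end{proof}

\section{Distribution Estimation Theory}\label{sec:theory}

By Theorem~\ref{thm:inv}, it remains to compare $g^I$ with $\mu^I$. This comparison takes place entirely under the data law, where the kernels are known to be accurate. We carry it out for general kernels, specialize to diffusions, and then draw the consequences.

\subsection{Window Estimation}

\begin{theorem}[Errors stay local]\label{thm:main}
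Let $J$ be any window of length $w$. Let $\delta$ and $\varepsilon$ be the largest KL and TV errors among the kernels whose windows lie in $\hull J$.
\begin{enumerate}
\item[(a)] For the dyadic ladder and $w\le W/2$,
\begin{align*}
\TV(\mu^J,\nu^J)&\le\cD(\hull J)\le\log_2(8w)\,\min\big\{5\sqrt{w\delta},\ 12w\varepsilon\big\},\\
\KL(\mu^J\,\|\,\nu^J)&\le\log_2(8w)\,\big(12w\delta+5\sqrt{w\delta}\big).
\end{align*}
\item[(b)] For the full ladder and $w\le W$, we have $\hull J=J$ and $\TV(\mu^J,\nu^J)\le\cD(J)\le w^2\varepsilon$.
\end{enumerate}
\end{theorem}

One run of the sampler satisfies these bounds at all positions and lengths. They do not contain $W$, so permitting long contexts cannot spoil the guarantee for short windows. The KL bound remains informative when $\delta$ is not small. Back-offs are as rare as errors: for $J=[k:h]$, \eqref{eq:inv} gives $\P(A_h>k)\le1-\int g^{\hull J}\le\cD(\hull J)$.

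\begin{proof}
Let $I=\hull J$ have level $j_*$. For an edge $c$, let $\rho_c$ be the product of $\rho_f$ over its kernel factors $f$. The true conditional densities corresponding to \eqref{eq:edge} multiply to $\mu^I/\mu^{I'}$, so they telescope along any chain of edges. Unrolling \eqref{eq:g} gives, almost surely,
\begin{equation}\label{eq:chain}
\frac{g^I(\bX^I)}{\mu^I(\bX^I)}=\min_{\text{chains from }\varnothing\text{ to }I}\ \prod_{c\text{ in the chain}}\rho_c\ \ge\ \prod_{j=0}^{j_*}\ \min_{c\in\mathcal E_j}\rho_c,
\end{equation}
where $\mathcal E_j$ is the set of edges of level $j$ inside $I$. Let $\Delta_j$ and $\Gamma_j$ be the sums of $\delta_f$ and $\varepsilon_f$, respectively, over the factors of these edges, counted with multiplicity.

Put $\eta_c=(1-\rho_c)_+$ and $\psi_c=\rho_c-1-\log\rho_c$. We have $\psi_c\ge\eta_c^2/2$. Since $\E\rho_c\le1$, we also have $\sum_{c\in\mathcal E_j}\E\psi_c\le\Delta_j$. Therefore
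\[
\E\max_{c\in\mathcal E_j}\eta_c\le\Big(\sum_{c\in\mathcal E_j}\E\eta_c^2\Big)^{1/2}\le\sqrt{2\Delta_j}.
\]
The inequality $(1-\prod_iu_i)_+\le\sum_i(1-u_i)_+$ for $u_i\ge0$ shows that the same expectation is at most $\Gamma_j$. Applying this inequality to \eqref{eq:chain} yields
\begin{equation}\label{eq:def}
\cD(I)=\E\Big(1-\frac{g^I(\bX^I)}{\mu^I(\bX^I)}\Big)_+\le\sum_{j=0}^{j_*}\min\big\{\sqrt{2\Delta_j},\,\Gamma_j\big\}.
\end{equation}
Since $\nu^I\ge g^I$, we have $\TV(\mu^I,\nu^I)\le\cD(I)$. Similarly, $-\log\rho_c\le\psi_c+\eta_c$ and \eqref{eq:chain} give
\[
\KL(\mu^I\,\|\,\nu^I)\le\E\log\frac{\mu^I(\bX^I)}{g^I(\bX^I)}\le\sum_{j=0}^{j_*}\big(\Delta_j+\sqrt{2\Delta_j}\big).
\]
Neither divergence increases on passing from $I$ to $J$.

For the dyadic ladder, Lemma~\ref{lem:ladder}(c) gives $\Delta_j\le12w\delta$, $\Gamma_j\le12w\varepsilon$ and $j_*+1\le\log_2(8w)$. For the full ladder, Lemma~\ref{lem:ladder}(d) gives $\sum_j\Gamma_j\le w^2\varepsilon$.
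\end{proof}

\paragraph{Optimality.}
No sampler can improve the order $\sqrt{w\delta}$, even on the first window. Let every kernel be $\cN(0,1)$, and let the frames be i.i.d.\ with law $\cN(\sqrt{2\delta},1)$ or i.i.d.\ with law $\cN(-\sqrt{2\delta},1)$. All KL errors equal $\delta$ in both cases, and the output law is the same. With $\Phi$ the standard normal distribution function, the two window laws are at distance $2\Phi(\sqrt{2w\delta})-1$. One of them is therefore at distance $\Omega(\min\{1,\sqrt{w\delta}\})$ from the output. We do not know whether efficient samplers must lose the logarithm.

\subsection{Example: Diffusion Kernels}\label{sec:diffusion}

Algorithm~\ref{alg} evaluates densities, and the density of the output of a diffusion is not explicit. We avoid this difficulty by treating the whole denoising trajectory as the frame.

Let $(X_0^h)_{h\ge1}$ be any series in $\R^D$ with $\E\|X_0^h\|^2\le C_0$. Run the processes $\dd X_t^h=-\frac12X_t^h\dd t+\dd B_t^h$ with independent Brownian motions, and put $\sigma_t^2=1-e^{-t}$. Take a grid $t_i=t_0+i\gamma$ with $t_0>0$, $0<\gamma\le1$ and $t_K=T\ge1$. The \emph{extended frame} is $(X_{t_0}^h,\dots,X_{t_K}^h)$. Windows of extended frames have Lebesgue densities.

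Consider a forward or reversed kernel for frame $h$, and let $Z$ collect the time-$t_0$ values of the frames in its context. Thus we train on early-stopped contexts, which are what the sampler feeds back. Let $s(t,x,Z)$ be the score of $X_t^h$ given $Z$. The error of a score network $\hat s$ is
\[
\cR(\hat s)=\gamma\sum_{i=1}^K\E\big\|\hat s(t_i,X_{t_i}^h,Z)-s(t_i,X_{t_i}^h,Z)\big\|^2 .
\]
The kernel draws $x_K\sim\cN(0,\mathbf I)$ and then, for $i=K-1,\dots,0$,
\begin{equation}\label{eq:ddpm}
x_i\sim\cN\Big(e^{\gamma/2}\big(x_{i+1}+(1-e^{-\gamma})\hat s(t_{i+1},x_{i+1},Z)\big),\ (e^\gamma-1)\mathbf I\Big).
\end{equation}
Its density is an explicit product of Gaussians. A call costs $K$ network evaluations.

\begin{lemma}\label{lem:diff}
The KL error of the kernel \eqref{eq:ddpm} on extended frames is at most $\frac12(\cR(\hat s)+\omega)$, where
\[
\omega=\gamma D(1+2T)\sigma_{t_0}^{-2}+e^{-T}(C_0+D).
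\]
\end{lemma}

Bounds of this kind are standard \cite{chen,reeves}. We prove this version in Appendix~\ref{app}. Inserting it into Theorem~\ref{thm:main}, and keeping the time-$t_0$ coordinate of each frame, gives the following result.

\begin{corollary}[Sequential diffusion without drift]\label{cor:diff}
Run Algorithm~\ref{alg} with the dyadic ladder and the kernels \eqref{eq:ddpm}. Let $\bY_{t_0}$ be the generated series. For every window $J$ of length $w\le W/2$,
\[
\TV\big({\rm Law}(\bX_{t_0}^J),{\rm Law}(\bY_{t_0}^J)\big)\le4\log_2(8w)\sqrt{w(\cR_J+\omega)},
\]
where $\cR_J$ is the largest score error among the networks whose windows lie in $\hull J$.
\end{corollary}

Neither the score accuracy nor the number of denoising steps has to improve as the horizon grows.

\subsection{Statistical Rates and Decisions}

In \cite{cao}, one truncation length $d_{\rm trunc}$ must balance learning error against lost memory, and the resulting rate applies to every statistic of the path. Locality lets each window have its own rate.

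\begin{corollary}[Simultaneous rates]\label{cor:rates}
Let $R_1\le\dots\le R_W$, and use the full ladder. Expectations below are over the training data.
\begin{enumerate}
\item[(a)] If $\E\varepsilon_f\le R_k$ for every kernel $f$ on a window of length $k$, then $\E\,\TV(\mu^J,\nu^J)\le w^2R_w$ for every window $J$ of length $w\le W$.
\item[(b)] Suppose that density estimators $\hat\mu^I$ satisfy $\E\,\TV(\mu^I,\hat\mu^I)\le R_{|I|}$. Take as kernels their conditional laws of the last and of the first frame. Then the same bound holds with $2w^2R_w$.
\end{enumerate}
\end{corollary}

For example, let the windows of length $w$ have densities in a $\beta$-H\"older ball on $[0,1]^{wD}$. From $n$ independent paths, the minimax rate in total variation is $n^{-\beta/(2\beta+wD)}$ \cite{yb}. By (b), a single adapted generator attains this rate for every $w\le W$, with constants that depend on $w$ and the ball but not on the horizon or on $W$. There is no truncation term and no assumption of dependence decay.

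\begin{proof}
Part (a) follows by taking expectations in $\cD(J)\le\sum_j\Gamma_j$; see \eqref{eq:def}. For (b), let $P$ and $P'$ be laws of a pair $(x,y)$. Compare both with the law $P(\dd x)P'(\dd y\mid x)$. The triangle inequality gives
\begin{equation}\label{eq:cond}
\E_{x\sim P}\,\TV\big(P(\cdot\mid x),P'(\cdot\mid x)\big)\le2\,\TV(P,P'),
\end{equation}
and (a) applies.
\end{proof}

\begin{corollary}[Long-horizon decisions]\label{cor:dec}
Use the dyadic ladder, and let all KL errors be at most $\delta$. Then $\cD_*\le\log_2(2W)\sqrt{6W\delta}$, and the following hold for every horizon $H$.
\begin{enumerate}
\item[(a)] Suppose that the reward of a policy at each time is a $[0,1]$-valued function of the last $w\le W/2$ frames. Its expected average rewards under $\bX$ and $\bY$ differ by at most $5\log_2(8w)\sqrt{w\delta}$.
\item[(b)] Let $\ell(u,x)\in[0,1]$ be a reward with finitely many actions $u$. For every $\cG_{h-1}$-measurable action $U_h$,
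\[
\E\,\ell(U_h,Y^h)\le\E\max_u\E\big[\ell(u,X^h)\mid\bX^{[1:h)}\big]+3\cD_*.
\]
\item[(c)] Suppose that $\bX$ is Markov of order at most $W/2$. Suppose also that any two histories differing only in their last frame have coupled continuations with at most $\Lambda$ disagreements in expectation, counting that frame. If changing one frame changes $F$ by at most $1/H$, then
\[
\big|\E F(\bY^{[1:H]})-\E F(\bX^{[1:H]})\big|\le2\Lambda\cD_*.
\]
\end{enumerate}
\end{corollary}

Part (a) is uniform over policies, so it covers a policy optimized on the generator. Part (b) says that even unlimited memory yields little spurious profit. Part (c) controls functionals of the entire path and asks for mixing of the data only.

\begin{proof}
The bound on $\cD_*$ is \eqref{eq:def} with $\Delta_j\le3W\delta$. Part (a) follows from Theorem~\ref{thm:main} at each time.

For (b), let $a=\min\cA_h$. Proposition~\ref{prop:adapt} bounds the left side by
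\[
\E\max_u\int\ell(u,y)\,\mu(y\mid\bY^{[a:h)})\,\dd y+2\cD_*.
\]
Replacing $\bY^{[a:h)}$ by $\bX^{[a:h)}$ costs at most $\cD_*$. By Jensen's inequality, conditioning on the full history can only increase the result.

For (c), define $F_h(\bx^{[1:h]})=\E[F\mid\bX^{[1:h]}=\bx^{[1:h]}]$ through the transition kernels of $\bX$. Its oscillation in $x^h$ is at most $\Lambda/H$. Proposition~\ref{prop:adapt} gives $|\E F_h(\bY^{[1:h]})-\E F_{h-1}(\bY^{[1:h)})|\le2\Lambda\cD_*/H$. Sum over $h$.
\end{proof}

\section{Necessity of Reversed Kernels}\label{sec:lower}

A \emph{forward-only sampler} is any randomized algorithm that outputs $\bY^{[1:H]}$ after at most $Q$ queries. Each query returns the \emph{entire law} of one forward kernel at one context of its choice. The algorithm need not be adapted, and its computation is unrestricted. This includes look-ahead, backtracking, particle methods and restarts.

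\begin{theorem}[Forward-only samplers drift]\label{thm:lower}
Let $\varepsilon\in(0,1)$, and let $M$ and $\varepsilon M$ be positive integers. There is a family of stationary $2$-dependent Markov chains on $M^3$ states, each with forward kernels that have TV error at most $\varepsilon$ and are exact for the empty context, with the following property.

Let $H\ge1/\varepsilon$ and $5(Q+H)^2\le\varepsilon M$. For a forward-only sampler, let ${\rm err}_w$ be its largest TV error over the family and over all windows of length $w$ in $[1:H]$. If
\[
{\rm err}_w\le\kappa w\varepsilon\le\tfrac14\quad\text{for some integer $w\ge2$ and some $\kappa\ge1$},\qquad\text{then}\qquad{\rm err}_1\ge\frac1{64\kappa}-2\varepsilon .
\]
\end{theorem}

Given reversed kernels of TV error at most $\varepsilon$, Algorithm~\ref{alg} has ${\rm err}_1=0$ and ${\rm err}_w\le12w\varepsilon\log_2(8w)$ on this family. The theorem rules out this behavior for forward-only samplers. Since ${\rm err}_1\le{\rm err}_2$, the choice $w=2$, $\kappa=1/(16\sqrt\varepsilon)$ also gives ${\rm err}_2>\sqrt\varepsilon/8$ for $\varepsilon<1/256$. So without reversed kernels, the order achieved by periodic restarts cannot be improved.

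\begin{proof}
\emph{The family.} Let $\lambda$ be a bijection from triples in $[1:M]^3$ to a set of $M^3$ labels. Let $(\xi_h)$ be i.i.d.\ uniform on $[1:M]$, and put
\[
X^h=\lambda(\xi_{h-2},\xi_{h-1},\xi_h).
\]
Fix $B\subset[1:M]$ of size $\varepsilon M$. The kernel with empty context is uniform. Given a context whose last frame is $\lambda(s_1,s_2,s_3)$, the kernel is uniform on the \emph{successor set}
\[
\{\lambda(s',s_3,c):c\in[1:M]\},\qquad s'=\begin{cases}s_1,&s_1\in B,\\ s_2,&s_1\notin B.\end{cases}
\]
It is exact unless $s_1\in B$, so its TV error is at most $\varepsilon$. Call a label \emph{trapped} if its first symbol is in $B$. A real frame is trapped with probability $\varepsilon$. Frame $h$ of the plain rollout is trapped with probability $1-(1-\varepsilon)^h$.

\emph{An ideal experiment.} Draw $\lambda$ uniformly. A query amounts to naming a label and receiving its successor set. We may assume that no query is repeated and, after adding at most $H$ queries, that every output label is queried. A label is \emph{seen} once it has been queried or has appeared in an answer.

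In the ideal experiment, each query is answered by a uniformly random set of $M$ unseen labels. There are enough labels, since $(Q+H)(M+1)\le M^3$. The queried labels form a forest. A label that was unseen before its query is a root, and any other label has as parent the label in whose answer it appeared. Independently of this interaction, draw three uniform symbols for each root, which form its triple. For each other node draw one uniform symbol $c$, and give it the triple $(s',s_3,c)$ determined by the triple of its parent. At most $3(Q+H)$ symbols are drawn. They are all distinct except with probability at most $\frac92(Q+H)^2/M\le\varepsilon$.

\emph{Coupling.} We can make the real and ideal experiments agree, including the triples of the queried labels, as long as the symbols are distinct. Suppose that they agree so far. Given the answers and these triples, $\lambda$ is uniform among the bijections consistent with them. A new root therefore has a uniform triple among those of unseen labels. A new non-root has a uniform last symbol among those not taken by its queried siblings. We realize both laws by using the ideal draw and redrawing only if it is inadmissible.

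The middle symbol of a previously seen label is either the middle symbol of a root or the last symbol of a previously queried label. Hence a draw with no repeated symbol is admissible. Moreover, all successors of the new label have its fresh last symbol as their middle symbol, so none of them has been seen. The real answer is thus a uniform set of $M$ unseen labels, as required.

\emph{Long ancestral lines.} When all symbols are distinct, a pair $(Y^h,Y^{h+1})$ is possible under the true chain only if $Y^h$ is the parent of $Y^{h+1}$. Indeed, the middle symbol of $Y^{h+1}$ must equal the last symbol of $Y^h$. Put $\theta=\kappa w\varepsilon$. In the ideal experiment, a given window of length $w$ therefore fails to follow the forest with probability at most ${\rm err}_w+\varepsilon\le2\theta$.

Let $k=\lfloor1/(4\theta)\rfloor\ge1/(8\theta)$ and $t=k(w-1)$. Then $1/(16\kappa\varepsilon)\le t<H$. The last $t$ transitions are covered by $k$ windows of length $w$. With ideal probability at least $1-2k\theta\ge1/2$, the label $Y^H$ thus has depth at least $t$.

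A node of depth $d$ is trapped if one of the first $d+1$ symbols drawn along its ancestral line lies in $B$. In the ideal experiment, the symbols are i.i.d.\ uniform given the forest and the output. So $Y^H$ is trapped with ideal probability at least
\[
\tfrac12\big(1-e^{-\varepsilon t}\big)\ge\tfrac12\big(1-e^{-1/(16\kappa)}\big)\ge\frac1{64\kappa}.
\]
The real probability is smaller by at most $\varepsilon$, and $X^H$ is trapped with probability $\varepsilon$. The claimed error therefore holds on average over $\lambda$, and hence for some $\lambda$.
\end{proof}

\paragraph{Score networks and small alphabets.}
The lower bound also applies to models with small KL error. Replace each kernel $q$ by $(1-\varepsilon)q+\varepsilon\,{\rm Unif}$. Either law determines the other, so the proof is unchanged. The TV errors are now at most $2\varepsilon$, and the KL errors are at most $\log\frac1{1-\varepsilon}+\varepsilon\log(M^2/\varepsilon)$. For $M^3=2^D$, identify the labels with the uniform laws on the $2^D$ dyadic subcubes of $[0,1]^D$. A query then determines the score of the kernel at all points and noise levels. Evading the conclusion with forward scores thus takes $Q+H>\sqrt{\varepsilon/5}\;2^{D/6}$.

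Conversely, polynomial cost in the alphabet size $N$ is enough. Bayes' rule applied to $p^I$ produces a reversed kernel on $I$ from $\cO(NW)$ forward calls. By \eqref{eq:cond}, its TV error is at most $2|I|\varepsilon$, and Theorem~\ref{thm:main} applies.

\appendix
\section{Omitted Proofs in Sections \ref{sec:alg} and \ref{sec:theory}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
For the full ladder, (a) and (b) are immediate. Each singleton contributes one factor and each longer subwindow contributes two. The total is $|I|+2\binom{|I|}2=|I|^2$, which proves (d).

Now consider the dyadic ladder. A member of level at least $j\ge1$ is a union of blocks $(i2^{j-1}:(i+1)2^{j-1}]$. It therefore meets a member of level $j$ in the empty set, in one half, or in the whole. Each half belongs to $\cI_{j-1}$. This proves (a).

The children of a member $I$ of level $j\ge2$ are the three unions of two consecutive quarters of $I$. A smaller member inside $I$ is either a child or has length at most $|I|/4$, in which case it lies in a child. The children of a member of level one are its two points. Part (b) follows by induction.

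For (c), take the smallest $j\ge1$ with $2^{j-1}\ge|J|$. Then $j\le m$ and $2^j<4|J|$. The window $J$ meets at most two consecutive blocks of length $2^{j-1}$, so it lies in a member of level $j$. Finally, a member $I$ contains at most $|I|/2^{j-1}$ members of level $j\ge1$. Each has at most three edges, and each edge has $2^{j-1}$ factors. Level zero has $|I|$ factors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Write $X_i=X_{t_i}^h$. The later coordinates of the context frames arise from $Z$ by adding independent noise. The true conditional law of $(X_0,\dots,X_K)$ therefore depends on the context only through $Z$, and it is a Markov chain. By the chain rule, the KL error is the sum of an initialization term and $K$ transition terms.

By convexity, conditioning on the clean frame bounds the initialization term by
\[
\tfrac12\big(e^{-T}C_0+D(\sigma_T^2-1-\log\sigma_T^2)\big)\le\tfrac12e^{-T}(C_0+D).
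\]

For the transition from $X_{i+1}$ to $X_i$, put $v=1-e^{-\gamma}$ and $U=e^{-\gamma/2}X_i$. Then $X_{i+1}=U+\sqrt v\,\xi$ with $\xi$ standard normal and independent of $(U,Z)$. In these coordinates, the model transition is $\cN(X_{i+1}+v\hat s,v\mathbf I)$. Let $\mathsf F_i=\E\|s(t_i,X_i,Z)\|^2$. Tweedie's formula gives $\E[U\mid X_{i+1},Z]=X_{i+1}+vs$, so
\[
\E\|U-X_{i+1}-v\hat s\|^2=vD-v^2\mathsf F_{i+1}+v^2\E\|\hat s-s\|^2,
\]
with both scores evaluated at $(t_{i+1},X_{i+1},Z)$. Let ${\rm Ent}$ denote differential entropy, which is finite here because $t_0>0$ and the second moments are finite. We have
\[
{\rm Ent}(U\mid X_{i+1},Z)={\rm Ent}(U\mid Z)+\tfrac D2\log(2\pi ev)-{\rm Ent}(X_{i+1}\mid Z).
\]
The transition term is the cross-entropy minus this conditional entropy, which equals
\[
{\rm Ent}(X_{i+1}\mid Z)-{\rm Ent}(U\mid Z)-\tfrac v2\mathsf F_{i+1}+\tfrac v2\E\|\hat s-s\|^2 .
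\]
By de Bruijn's identity, the derivative of entropy with respect to added Gaussian variance is half the Fisher information. Fisher information decreases under Gaussian convolution, and that of $U$ given $Z$ is $e^\gamma\mathsf F_i$. The entropy difference is thus at most $\frac v2e^\gamma\mathsf F_i$.

Tweedie's formula and Jensen's inequality also give $\mathsf F_i\le D/\sigma_{t_0}^2$. Since $e^\gamma-1\le2\gamma$ and $K\gamma\le T$,
\[
\sum_{i=0}^{K-1}(e^\gamma\mathsf F_i-\mathsf F_{i+1})\le\mathsf F_0+2\gamma\sum_{i=0}^{K-1}\mathsf F_i\le\frac{(1+2T)D}{\sigma_{t_0}^2}.
\]
Adding all the terms and using $v\le\gamma$ proves the lemma.
\end{proof}

\end{document}
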